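# The Exact Price of Drift in Adaptive Experiments with Noncompliance

Claude

*Autonomous unpublished manuscript*

## Abstract

Oprescu, Cho and Kallus showed that an experimenter who controls only a binary instrument can learn the variance-optimal assignment from i.i.d. units and attain the efficiency bound. We determine how much of this guarantee survives arbitrary drift. Units are independent, outcomes are bounded, there are no defiers, and compliance is at least $c\in(0,1)$ in every round. The target is the Wald ratio of the pooled population, which is its average treatment effect when that population has unconfounded compliance. Over all designs and estimators, the best worst-case asymptotic ratio of mean squared error to the efficiency bound is exactly $2-c$. A design that does not use the horizon can achieve ratio $\alpha$ on i.i.d. data and $\beta\ge\alpha$ under drift if and only if $1/\alpha+(1-c)/\beta\le1$. For $\epsilon<1/2$, vanishing regret against all fixed assignment probabilities in $[\epsilon,1-\epsilon]$ is possible if and only if $\epsilon\ge1-c$. The upper bounds are attained by applying the optimal assignment rule to calibrated forecasts and truncating it at a constant level.

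## 1 Introduction

Many experiments can encourage a treatment but cannot impose it. For this setting, Oprescu, Cho and Kallus [1] derive the assignment probability $\pi^*$ that minimizes the efficiency bound for the average treatment effect (ATE). Their procedure, AMRIV, learns $\pi^*$ online and attains the minimized bound when units are i.i.d.

Early and late participants often differ, so one would like to remove the i.i.d. assumption. When treatment is assigned directly, removing it costs nothing to first order. Online designs match the best fixed allocation in hindsight for every arrival order [2, 3, 4].

Under noncompliance, **the best assignment for the current unit depends on units that have not yet arrived**. The relevant noise is that of $Y-\tau A$, where $A$ is treatment uptake and $\tau$ is the effect in the whole population. Later units move $\tau$, and so change which arm was the noisier one in earlier rounds. We compute the exact cost of this dependence for independent units with bounded outcomes, no defiers, and compliance at least $c$ in each round.

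- We find the **exact trade-off between i.i.d. efficiency and robustness to drift** for designs that do not use the horizon. The best worst-case ratio is $2-c$, whether or not the horizon is known.
- We show that **convergence to $\pi^*$ is incompatible with robustness**. A horizon-free design that learns $\pi^*$ on i.i.d. data has an unbounded ratio under drift, whatever estimator is used.
- We identify a **sharp threshold for regret**. For $\epsilon<1/2$, one can compete with every fixed probability in $[\epsilon,1-\epsilon]$ exactly when $\epsilon\ge1-c$.
- We give a **matching procedure, CATIV** (**CA**librated, **T**runcated **IV**), with finite-sample guarantees and no restriction on how often the distribution changes.

The lower bounds need only one change point and one-sided noncompliance. In them, the pooled population satisfies the identification assumptions of [1].

## 2 Related Work

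**Adaptive Designs with I.I.D. Units.** Efficient adaptive designs for directly assigned treatments appear in [5, 6, 7], with lower bounds over sequential designs in [8, 9]. The extension to instruments in [1] rests on the identification result of Wang and Tchetgen Tchetgen [10]. Zhao [11] introduced competitive ratios for Neyman allocation. He showed that the best single-stage ratio is 2 and that multi-stage designs approach 1.

**Arbitrary Arrival Orders.** Dai, Gradu and Harshaw [2] obtain vanishing excess variance for the Horvitz–Thompson estimator with arbitrary fixed outcomes. Noarov et al. [3] improve the rate under stronger assumptions. Closest to our work, Chen, Ge, Qian and Harshaw [4] obtain excess variance of order $T^{-1/2}$ for regression-adjusted estimators. All three assume perfect compliance. We are not aware of earlier bounds on the competitive ratio under noncompliance.

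**Techniques.** Our forecaster is an instance of defensive forecasting [12, 13], and responding to calibrated forecasts is a standard route to Blackwell approachability [14]. The lower bound uses the van Trees inequality [15]. The two-ratio formulation follows the consistency–robustness analysis of online algorithms [16]. The new ingredients are an allocation inequality for instrumental variables (Lemma 1) and a construction showing that an inequality of this form is necessary (Lemma 3).

## 3 Background and Setup

A unit has potential treatments $A(0),A(1)\in\{0,1\}$ and potential outcomes $Y(0),Y(1)$. Write $Y^z=Y(A(z))$. In round $t$ the experimenter draws $Z_t\sim\mathrm{Bern}(\pi_t)$ and observes $A_t=A_t(Z_t)$ and $Y_t=Y_t^{Z_t}$. The probability $\pi_t$ may depend on the history $\mathcal H_{t-1}$ and an independent random seed. We work within one covariate stratum, and treat several strata in Corollary 2.

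For a law $P$ of a unit, define the compliance rate and the Wald ratio by
$$p(P)=\mathbb E_P[A(1)-A(0)],\qquad \delta(P)=\mathbb E_P[Y^1-Y^0]/p(P).$$
Let $\mathcal M_c$ be the set of laws with $|Y(0)|,|Y(1)|\le1$, $A(1)\ge A(0)$ and $p(P)\ge c$. Unless stated otherwise, $c\in(0,1)$ is fixed.

**Assumption 1 (Drifting Population).** Units are independent, and unit $t$ has law $P_t\in\mathcal M_c$. The sequence $P_1,\dots,P_T$ is arbitrary, unknown and fixed in advance.

The pooled population is $\bar P=T^{-1}\sum_tP_t$, and the target is $\tau=\delta(\bar P)$.

**Remark 1 (Interpretation).** The target is the average effect among the compliers of $\bar P$. It equals the ATE if $\bar P$ has unconfounded compliance, meaning $Y(1)-Y(0)\perp A(1)-A(0)$ [10]. Our upper bounds do not need this condition, and our lower bounds hold when it is imposed.

For $\theta\in\mathbb R$, let $s_z=s_z(P,\theta)$ be the standard deviation of $R_z=Y^z-\theta A(z)$. Put $\sigma_z=s_z(P,\delta(P))$ and
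$$W(q;P,\theta)=\frac{s_1^2}{q}+\frac{s_0^2}{1-q}.$$
By [1, Theorem 1 and its corollary], the efficiency bound at assignment probability $q$, its infimum over $q$, and the optimal probability are
$$V(q;P)=\frac{W(q;P,\delta(P))}{p(P)^2},\qquad V^*(P)=\frac{(\sigma_0+\sigma_1)^2}{p(P)^2},\qquad \pi^*(P)=\frac{\sigma_1}{\sigma_0+\sigma_1}.$$

A *procedure* is a design together with an estimator $\hat\tau_T$. It is *horizon-free* if the design does not depend on $T$. Its risk is $\mathcal R_T=T\,\mathbb E(\hat\tau_T-\tau)^2$.

**Definition 1.** A procedure is *$\beta$-robust* if
$$\limsup_{T\to\infty}\ \sup_{P_1,\dots,P_T\in\mathcal M_c}\{\mathcal R_T-\beta V^*(\bar P)\}\le0.$$
It is *$\alpha$-efficient* if the same holds with $\alpha$ in place of $\beta$ and the supremum restricted to $P_1=\dots=P_T$.

This benchmark is attainable with hindsight. A fixed probability $q$ achieves risk at most $V(q;\bar P)+O(T^{-1/2})$ for every sequence (Appendix B.3). The losses below therefore come from having to choose the probabilities online.

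**Notation:** $[x]_\epsilon$ is the projection of $x$ onto $[\epsilon,1-\epsilon]$, and $\epsilon_*=(1-c)/(2-c)$. The constant $C$ may change from line to line. It depends only on $c$ and the tuning parameters of the procedure.

## 4 Efficiency Bounds under Drift

**Theorem 1 (Efficiency–Robustness Frontier).** Let $1\le\alpha\le\beta<\infty$. Under Assumption 1, a horizon-free procedure that is both $\alpha$-efficient and $\beta$-robust exists if and only if
$$\frac1\alpha+\frac{1-c}{\beta}\le1.$$

**Corollary 1 (Price of Drift).** Under Assumption 1:

(a) The smallest achievable $\beta$ is $2-c$, whether or not the design may use $T$.

(b) Suppose a horizon-free design has $\pi_t\to\pi^*(P)$ in probability under every i.i.d. law $P\in\mathcal M_c$ with $\sigma_0\sigma_1>0$. Then no estimator makes it $\beta$-robust for any finite $\beta$.

(c) If the requirement $p(P_t)\ge c$ for all $t$ is weakened to $p(\bar P)\ge c$, the smallest achievable $\beta$ is 2, and a fair coin attains it.

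Convergence to $\pi^*$ is the condition under which [1] shows that AMRIV attains $V^*$. By part (b), that guarantee cannot be extended to drifting populations, even up to a constant factor.

Ratio one becomes possible against a smaller set of fixed designs. Define the minimax regret
$$\mathcal E_T(\epsilon)=\inf_{\text{procedures}}\ \sup_{P_1,\dots,P_T\in\mathcal M_c}\Big\{\mathcal R_T-\min_{q\in[\epsilon,1-\epsilon]}V(q;\bar P)\Big\},$$
where the design may use $T$.

**Theorem 2 (Threshold for Vanishing Regret).** Let $0<\epsilon<1/2$ and suppose Assumption 1 holds. If $\epsilon\ge1-c$, then $\mathcal E_T(\epsilon)\le CT^{-1/2}$. If $\epsilon<1-c$, then $\liminf_T\mathcal E_T(\epsilon)>0$.

In particular, when $c\le1/2$, no such interval can be matched. Both theorems and the corollary are proved in Appendix C.

**Motivating Illustration.** Suppose noncompliance is one-sided with compliance rate $p$, and the early units have $\sigma_1\approx0$. If nothing changes, encouraging a fraction $\pi$ of them costs a factor $1/(1-\pi)$.

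Now suppose that later units move the pooled effect by a large amount $u$. Random uptake gives the early encouraged units residual variance $u^2p(1-p)$, for which the design pays $u^2p(1-p)/\pi$. The benchmark pays $u^2p(1-p)$, plus $u^2p^2$ for the heterogeneity between early and late units. The ratio is $(1-p)/\pi$. The two costs are equal at $\pi=(1-p)/(2-p)$, where both are $2-p$.

**Connection to Truncation.** AMRIV truncates its policy to $[1/k_t,1-1/k_t]$ with $k_t\to\infty$. Under drift, a constant level $k\ge1/\epsilon_*$ traces the entire frontier, with $\alpha=k/(k-1)$ and $\beta=(1-c)k$. At $c=1/2$, the minimax design stays in $[1/3,2/3]$ and has ratio $3/2$.

## 5 Adaptive Estimation under Drift

### 5.1 Calibrated Instrument Assignment

Let $f(a,y)=(a,y,ay,y^2)$ and
$$M(P)=\big(\mathbb E_Pf(A(z),Y^z)\big)_{z=0,1}\in\mathbb R^8.$$
The set $\mathcal K=M(\mathcal M_c)$ is convex and compact, because $\mathcal M_c$ is convex and weakly compact. The quantities $p,\delta,s_z,W$ are continuous functions of $M(P)$, so we also evaluate them at points $Q\in\mathcal K$.

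Given a forecast $Q$ and a truncation level $\epsilon\in(0,1/2]$, define
$$\pi_t(Q)=\left[\frac{\sqrt{\sigma_1^2(Q)+1/t}}{\sqrt{\sigma_0^2(Q)+1/t}+\sqrt{\sigma_1^2(Q)+1/t}}\right]_\epsilon,$$
$$\Phi_t(Q)=\Big(1,\frac1{\pi_t(Q)},\frac1{1-\pi_t(Q)}\Big)\otimes(1,Q)\in\mathbb R^{27}.$$
This is the truncated rule of [1], with a term $1/t$ added to make it continuous in $Q$. We choose the forecasts so that their errors are nearly uncorrelated with $\Phi_t$.

### 5.2 CATIV: Calibrated, Truncated IV Estimation

**Algorithm 1 (CATIV).** Set $S_0=0\in\mathbb R^{27\times8}$. For $t=1,2,\dots$:

1. Choose $Q_t=(Q_{t0},Q_{t1})\in\mathcal K$ such that $\Phi_t(Q_t)^\top S_{t-1}(Q-Q_t)\le0$ for all $Q\in\mathcal K$.
2. Put $\pi_{t1}=\pi_t=\pi_t(Q_t)$ and $\pi_{t0}=1-\pi_t$. Draw $Z_t\sim\mathrm{Bern}(\pi_t)$ and observe $(A_t,Y_t)$.
3. For $z=0,1$, set $\hat M_{tz}=Q_{tz}+\mathbf 1\{Z_t=z\}\,(f(A_t,Y_t)-Q_{tz})/\pi_{tz}$.
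4. Set $S_t=S_{t-1}+\Phi_t(Q_t)(\hat M_t-Q_t)^\top$.

Let $\Gamma_t^A,\Gamma_t^Y$ be the first two coordinates of $\hat M_{t1}-\hat M_{t0}$. At horizon $T$, return
$$\hat\tau_T=\frac{\sum_{t\le T}\Gamma_t^Y}{\max\{\sum_{t\le T}\Gamma_t^A,\ cT/2\}}.$$

Step 1 has a solution by Brouwer's theorem, applied to $Q\mapsto\mathrm{proj}_{\mathcal K}(Q+S_{t-1}^\top\Phi_t(Q))$. For measurability, take the lexicographically smallest solution.

## 6 Theoretical Guarantees

### 6.1 An Allocation Inequality

The assignment is computed at the current effect $\delta(P)$ but is judged at the eventual effect $\theta$. The following lemma bounds the loss for all $\theta$ at once.

**Lemma 1 (Allocation Inequality).** Let $P$ have finite second moments, $A(1)\ge A(0)$, $p=p(P)\ge c$ and $\sigma_0+\sigma_1>0$. Let $\epsilon\in(0,1/2]$, $\pi=[\pi^*(P)]_\epsilon$, $\theta\in\mathbb R$ and $B=p\,|\theta-\delta(P)|$.

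(a) $W(\pi;P,\delta(P))\le(\sigma_0+\sigma_1)^2/(1-\epsilon)$.

(b) If $\epsilon\le\epsilon_*$, then $W(\pi;P,\theta)\le\frac{1-c}{\epsilon}\{(s_0+s_1)^2+B^2\}$.

(c) If $\epsilon\ge1-c$, then $W(\pi;P,\theta)\le W(q;P,\theta)+B^2$ for all $q\in[\epsilon,1-\epsilon]$.

The proof is in Appendix A. The term $B^2$ is affordable because the pooled benchmark contains it too. For any $g\in\mathbb R$, Cauchy–Schwarz gives
$$L(P):=\frac{\mathbb E_P(R_1-g)^2}{q}+\frac{\mathbb E_P(R_0-g)^2}{1-q}\ \ge\ W(q;P,\theta)+B^2,\tag{1}$$
since $|\mathbb E_PR_1-\mathbb E_PR_0|=B$. Equality holds at $g=(1-q)\mathbb E_PR_1+q\,\mathbb E_PR_0$. The function $L$ is affine in $M(P)$, so it can be averaged over rounds.

### 6.2 Risk of the CATIV Estimator

**Theorem 3 (Finite-Sample Risk).** Under Assumption 1, CATIV with level $\epsilon\in(0,1/2]$ satisfies the following for every $T$.

(a) If $P_1=\dots=P_T$, then $\mathcal R_T\le V^*(\bar P)/(1-\epsilon)+CT^{-1/4}$.

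(b) If $\epsilon\le\epsilon_*$, then $\mathcal R_T\le\frac{1-c}{\epsilon}V^*(\bar P)+CT^{-1/4}$.

(c) If $\epsilon\ge1-c$, then $\mathcal R_T\le\min_{q\in[\epsilon,1-\epsilon]}V(q;\bar P)+CT^{-1/2}$.

**Corollary 2 (Unknown Compliance and Covariates).**

(a) For any $0<c_1<\dots<c_m<1$, a single horizon-free procedure is $(2-c_j)$-robust on $\mathcal M_{c_j}$ for every $j$.

(b) Suppose Assumption 1 holds and each unit has a fixed label in $\{1,\dots,J\}$, observed before assignment. Let stratum $x$ have $T_x$ units and pooled law $\bar P_x$. Run CATIV with $\epsilon=\epsilon_*$ in each stratum and average the estimates with weights $T_x/T$. For the target $\sum_x(T_x/T)\,\delta(\bar P_x)$, the risk is at most
$$(2-c)\sum_x\frac{T_x}{T}V^*(\bar P_x)+C\Big\{\Big(\frac JT\Big)^{1/4}+\frac{J^2}{T}\Big\}.$$

Both results are proved in Appendix B.

## 7 Conclusion

Under noncompliance, the i.i.d. assumption matters at first order. In our model, dropping it costs exactly a factor $2-c$. This moves linearly from the factor 1 of direct assignment to the factor 2 of a fair coin. The optimal response keeps the allocation rule of [1] and fixes its truncation level according to the compliance rate.

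**Limitations.** The ratios are worst-case limits, approached by sequences with a short first phase and very unequal arm variances. The upper bounds exclude defiers, condition on discrete covariates, and concern mean squared error rather than confidence intervals. CATIV solves an eight-dimensional fixed-point problem in each round, and we do not analyze its running time. We also do not treat the smaller models in which compliance is exactly constant, or is unconfounded in every round.

## Appendix A. Proof of Lemma 1

Part (a) follows from $\pi\ge(1-\epsilon)\pi^*$ and $1-\pi\ge(1-\epsilon)(1-\pi^*)$.

### A.1 Preliminaries

Put $u=\theta-\delta(P)$, $h=|u|\sqrt{p(1-p)}$ and $\Delta=\sigma_0^2-\sigma_1^2$. Let $I=A(1)-A(0)$ be the complier indicator.

Let $\tilde R_z$ equal $R_z$ on $\{I=0\}$ and $\mathbb E[R_z\mid I=1]$ on $\{I=1\}$. Then
$$s_z^2=\xi_z+\nu_z^2,\qquad \xi_z=p\operatorname{Var}(Y(z)\mid I=1),\qquad \nu_z=\operatorname{sd}(\tilde R_z).$$
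Since $\tilde R_1-\tilde R_0=-uI$, we have $|\nu_1-\nu_0|\le h$. Taking $u=0$ shows that $\Delta=\xi_0-\xi_1$. Each map $\nu\mapsto\sqrt{\xi_z+\nu^2}$ is 1-Lipschitz, so
$$\Big|s_1-\sqrt{s_0^2-\Delta}\Big|\le h,\qquad \Big|s_0-\sqrt{s_1^2+\Delta}\Big|\le h.\tag{2}$$

Next, $|s_z-\sigma_z|\le|u|\operatorname{sd}(A(z))$ and $P(A(z)\ne z)\le1-p$. Hence
$$|s_z-\sigma_z|\le|u|/2,\qquad\text{and}\qquad |s_z-\sigma_z|\le h\ \text{ if }p\ge1/2.\tag{3}$$

We use only (2) and (3), which are symmetric in the two arms, so assume $\sigma_1\le\sigma_0$. Put
$$b=\frac{\epsilon}{1-\epsilon},\qquad \rho=\frac{\pi}{1-\pi}=\max\Big\{b,\frac{\sigma_1}{\sigma_0}\Big\}\le1,\qquad x=s_1-\rho s_0.$$
Expanding gives
$$W(\pi;P,\theta)=(s_0+s_1)^2+x^2/\rho.\tag{4}$$

**Claim.** If $p\ge1/2$, then $x\le h$. If also $\rho>b$, then $x\ge-h$.

To prove it, note that $\Delta\ge(1-\rho^2)\sigma_0^2$, with equality when $\rho>b$. If $s_0\ge\sigma_0$, then (3) gives $x\le\sigma_1+h-\rho\sigma_0\le h$. If $s_0<\sigma_0$, then $s_0^2-\Delta\le\rho^2s_0^2$, and (2) gives $x\le h$.

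Now let $\rho>b$. If $s_0\le\sigma_0$, then $x\ge\sigma_1-h-\rho\sigma_0=-h$. If $s_0>\sigma_0$, then $s_0^2-\Delta\ge\rho^2s_0^2$, and (2) gives $x\ge-h$. This proves the claim.

### A.2 Part (c)

Here $p\ge c\ge1/2$ and $b\ge(1-p)/p$.

If $\rho=b$ and $x\le0$, then $\pi=\epsilon$ and $W(\cdot\,;P,\theta)$ is nondecreasing on $[\epsilon,1)$, which suffices. Otherwise the claim gives $|x|\le h$, so $x^2/\rho\le h^2/b\le B^2$. Apply (4) and $(s_0+s_1)^2\le W(q;P,\theta)$.

### A.3 Part (b)

Lowering the truncation level from $\epsilon_*$ to $\epsilon$ multiplies each arm's probability by at least $\epsilon/\epsilon_*$. It therefore suffices to treat $\epsilon=\epsilon_*$, where $b=1-c$ and $(1-c)/\epsilon=1+b$. By (4), we must show
$$F:=x^2/\rho-b(s_0+s_1)^2\le(1+b)B^2.$$
We have $h^2=B^2(1-p)/p\le B^2b/c$, and therefore
$$(1/b-b)h^2\le(1+b)B^2.\tag{5}$$

*Case 1: $\rho=b$ and $x\le0$.* Then $|x|\le bs_0$, so $F\le0$.

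*Case 2: $p\ge1/2$ and Case 1 does not apply.* Then $|x|\le h$ by the claim, and $|x|\le s_0+s_1$. So $F\le(1/b-b)x^2$, and (5) applies.

*Case 3: $p<1/2$ and $x\ge0$.* By (2), $s_1\in[\rho s_0,s_0+h]$. For fixed $s_0$, $F$ is convex in $s_1$ and nonpositive at the left endpoint. At the right endpoint, $\rho\ge b$ gives
$$F\le\frac{(cs_0+h)^2}{b}-b(2s_0+h)^2=\Big(\frac{c^2}b-4b\Big)s_0^2+2\Big(\frac cb-2b\Big)s_0h+\Big(\frac1b-b\Big)h^2.$$
The first two coefficients are negative because $c<1/2<b$. Again (5) applies.

*Case 4: $p<1/2$, $x<0$ and $\rho>b$.* Put $\gamma=\sqrt{\rho^{-2}-1}$. By (3),
$$\Delta=\gamma^2\sigma_1^2\le\gamma^2(s_1+|u|/2)^2.$$
Then (2) and the triangle inequality in $\mathbb R^2$ give $s_0\le s_1/\rho+\gamma|u|/2+h$. Using $|u|\le B/c$ and Cauchy–Schwarz,
$$\Big(\frac{x}{\rho}\Big)^2\le\frac{B^2}{c}\Big(\frac{\gamma}{2\sqrt c}+\sqrt b\Big)^2\le\frac{(1+b)B^2}{c}\Big(1+\frac{\gamma^2}{4c}\Big).$$
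Since $s_0+s_1\ge|x|/\rho$, we have $F\le(\rho-b)(x/\rho)^2$.

Write $\rho=1-\lambda c$ with $\lambda\in[0,1)$, so that $\rho-b=(1-\lambda)c$. We have $\rho^2\ge1-2\lambda c\ge1-\lambda$, and hence $\gamma^2\le2\lambda c/(1-\lambda)$. Therefore
$$F\le(1+b)B^2(1-\lambda+\lambda/2)\le(1+b)B^2.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 3 and Corollary 2

### B.1 Calibration

**Lemma 2.** For every deterministic $G\in\mathbb R^{27\times8}$,
$$\Big|\mathbb E\sum_{t\le T}\Phi_t(Q_t)^\top G\,(M(P_t)-Q_t)\Big|\le C\|G\|_F\sqrt T.$$

*Proof.* We have $\mathbb E[\hat M_t\mid\mathcal H_{t-1}]=M(P_t)\in\mathcal K$, and the increments of $S_t$ are bounded. By Step 1 of the algorithm,
$$\mathbb E[\|S_t\|_F^2\mid\mathcal H_{t-1}]\le\|S_{t-1}\|_F^2+2\Phi_t(Q_t)^\top S_{t-1}(M(P_t)-Q_t)+C\le\|S_{t-1}\|_F^2+C.$$
So $\mathbb E\|S_T\|_F^2\le CT$. The expectation in the lemma equals $\mathbb E\langle G,S_T\rangle$. ∎

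### B.2 Reduction to a Per-Round Inequality

**Linearization.** Let $\bar p=p(\bar P)$ and
$$U=\frac1T\sum_t(\Gamma_t^Y-\tau\Gamma_t^A),\qquad D=\frac1T\sum_t\Gamma_t^A-\bar p.$$
The conditional means of $\Gamma_t^A$ and $\Gamma_t^Y$ are deterministic and average to $\bar p$ and $\tau\bar p$. Also $|\tau|\le2$. Thus $U$ and $D$ are averages of bounded martingale differences, and $\mathbb EU^4+\mathbb ED^4\le C/T^2$.

If $|D|\le c/2$, then $\hat\tau_T-\tau=U/(\bar p+D)$. Otherwise all terms are bounded and $D^2\ge c^2/4$. In both cases,
$$|\hat\tau_T-\tau-U/\bar p|\le C(|UD|+D^2).$$
It follows that
$$\mathcal R_T\le T\,\mathbb EU^2/\bar p^2+CT^{-1/2},\qquad |\mathbb E\hat\tau_T-\tau|\le C/T.\tag{6}$$

**From the true laws to the forecasts.** Take $\theta=\tau$ in $R_z$, and let $m_{tz}$ be the mean of $R_z$ under $Q_t$. The conditional second moment of $\Gamma_t^Y-\tau\Gamma_t^A-(m_{t1}-m_{t0})$ is $\ell_t(P_t)$, where
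$$\ell_t(P)=\sum_z\frac{\mathbb E_P(R_z-m_{tz})^2}{\pi_{tz}}.$$
This bounds the conditional variance of $\Gamma_t^Y-\tau\Gamma_t^A$.

The function $\ell_t$ is affine in $M(P)$. Its gradient in block $z$ is
$$\pi_{tz}^{-1}(\tau^2+2\tau m_{tz},\,-2m_{tz},\,-2\tau,\,1).$$
Since $m_{tz}$ is linear in $Q_t$, the full gradient equals $G^\top\Phi_t(Q_t)$ for a bounded deterministic $G$ that does not depend on $t$. Also $\ell_t(Q_t)=W(\pi_t;Q_t,\tau)$. Lemma 2 gives
$$T^2\,\mathbb EU^2\le\mathbb E\sum_tW(\pi_t;Q_t,\tau)+C\sqrt T.\tag{7}$$

**From the forecasts to the pooled law.** Fix $q\in(0,1)$. Define $L$ by (1), with $\theta=\tau$ and $g=\mathbb E_{\bar P}R_0=\mathbb E_{\bar P}R_1$. Its gradient is constant, with norm at most $C/(q(1-q))$. Moreover, $\sum_tL(P_t)=T\bar p^2V(q;\bar P)$.

Suppose that, for some $1\le\kappa\le C$ and some errors $e_t\ge0$,
$$W(\pi_t;Q_t,\tau)\le\kappa L(Q_t)+e_t\quad\text{for all }t.\tag{8}$$
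Then (6), (7) and Lemma 2 applied to $L$ yield
$$\mathcal R_T\le\kappa V(q;\bar P)+\frac{C}{q(1-q)\sqrt T}+\frac CT\sum_t\mathbb Ee_t.\tag{9}$$

### B.3 Proof of Theorem 3

Take a law in $\mathcal M_c$ with moments $Q_t$, and add independent centered noise of variance $1/t$ to both potential outcomes. This preserves $p$ and $\delta$, and adds $1/t$ to each $s_z^2$. The truncated optimal probability of the new law is $\pi_t$, so Lemma 1 applies to it.

For part (c), Lemma 1(c) and (1) give (8) with $\kappa=1$ and $e_t=C/t$, for every $q\in[\epsilon,1-\epsilon]$. Now apply (9).

For part (b), Lemma 1(b) and (1) give (8) with $\kappa=(1-c)/\epsilon$ and $e_t=Ct^{-1/2}$, for every $q$. Choose $q=[\pi^*(\bar P)]_\eta$ with $\eta=T^{-1/4}/2$, or $q=1/2$ if $V^*(\bar P)=0$. Lemma 1(a) gives $V(q;\bar P)\le V^*(\bar P)+CT^{-1/4}$, and (9) completes the bound.

For part (a), write $M=M(P_1)$. Then $M-Q_t=G^\top\Phi_t(Q_t)$ for a bounded deterministic $G$, so Lemma 2 gives $\mathbb E\sum_t\|M-Q_t\|^2\le C\sqrt T$. Since $\delta$ is Lipschitz on $\mathcal K$,
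$$\mathbb E\sum_t|\delta(Q_t)-\tau|\le CT^{3/4}.$$
Lemma 1(a), (1) and (3) give (8) with $\kappa=1/(1-\epsilon)$ and $e_t=C(t^{-1/2}+|\delta(Q_t)-\tau|)$. Choose $q$ as in part (b). ∎

**Fixed designs.** Run the algorithm with $\pi_t(\cdot)\equiv q$ and $\mathcal K=M(\mathcal M_0)$. Then (8) holds with $\kappa=1$ and $e_t=0$, so
$$\mathcal R_T\le V(q;\bar P)+CT^{-1/2}.\tag{10}$$
This argument needs only $P_t\in\mathcal M_0$ and $p(\bar P)\ge c$.

### B.4 Proof of Corollary 2

For part (a), run CATIV with $c=c_1$ and two changes. Truncate at $(1-c')/(2-c')$, where $c'=\min\{p(Q),c_m\}$, and append the features $(c_j-p(Q))_+$, $j\le m$, to $\Phi_t$. The features remain bounded and continuous.

If $p(P_t)\ge c_j$ for all $t$, Lemma 2 gives
$$\mathbb E\sum_t(c_j-p(Q_t))_+^2\le\mathbb E\sum_t(c_j-p(Q_t))_+\,(p(P_t)-p(Q_t))\le C\sqrt T.$$
Lemma 1(b), used with $c'$ in place of $c$, gives (8) with $\kappa=2-c_j$ and $e_t=C\{t^{-1/2}+(c_j-p(Q_t))_+\}$. Conclude as in Theorem 3(b).

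For part (b), the stratum estimates are independent. By (6), their weighted average has bias at most $CJ/T$. Bound each variance by Theorem 3(b), and use $\sum_xT_x^{3/4}\le J^{1/4}T^{3/4}$. ∎

## Appendix C. Proof of Theorems 1 and 2 and Corollary 1

### C.1 A Two-Coin Family

For $0<r<p<1$, let $P_{p,r}$ have $A(0)=0$ and three types of unit:

- never-takers with $Y(0)=0$, with probability $1-p$;
- compliers with $Y(0)=-1$ and $Y(1)=0$, with probability $r$;
- compliers with $Y(0)=Y(1)=0$, with probability $p-r$.

Arm 1 reveals a $\mathrm{Bern}(p)$ variable, and arm 0 reveals a $\mathrm{Bern}(r)$ variable. We have
$$\delta=\frac rp,\qquad s_1=|\theta|\sqrt{p(1-p)},\qquad s_0=\sqrt{r(1-r)},\qquad \frac{\sigma_1^2}{\sigma_0^2}=\frac{r(1-p)}{p(1-r)}.\tag{11}$$
As $r$ ranges over $(0,p)$, $\pi^*$ ranges over $(0,1/2)$.

The value $Y(1)$ of a never-taker is never observed. In every sequence below, set it equal to $Y(0)$ plus an independent draw from the law of $Y(1)-Y(0)$ among the compliers of $\bar P$. Then $\bar P$ has unconfounded compliance.

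### C.2 The Allocation Inequality Is Necessary

**Lemma 3.** Let $\mathcal Q\subset(0,1)$ be nonempty. Suppose that, along an infinite set of horizons, a procedure satisfies
$$\sup_{P_1,\dots,P_T\in\mathcal M_c}\{\mathcal R_T-\beta V(q;\bar P)\}\le o(1)\quad\text{for each }q\in\mathcal Q.$$
Let $P_\circ=P_{p_0,r_0}$ with $p_0>c$, and put $\delta_0=r_0/p_0$. Then some $\pi\in(0,1)$ satisfies
$$W(\pi;P_\circ,\theta)\le\beta\{W(q;P_\circ,\theta)+p_0^2(\theta-\delta_0)^2\}\quad\text{for all }\theta>0,\ q\in\mathcal Q.\tag{12}$$
If the procedure is horizon-free and $\alpha$-efficient, $\pi$ can be chosen so that also
$$W(\pi;P_\circ,\delta_0)\le\alpha(\sigma_0+\sigma_1)^2.\tag{13}$$
If the design satisfies the hypothesis of Corollary 1(b), then (12) holds with $\pi=\pi^*(P_\circ)$.

*Proof.* For $\theta>0$, the map $W(\cdot\,;P_\circ,\theta)$ is continuous from $[0,1]$ to $[0,\infty]$ and infinite at the endpoints. By compactness, it suffices to treat finitely many pairs $(\theta,q)$. Fix such a list, fix $w\in(0,1)$, and put $p'=p_0$.

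**The sequences.** For a pair $(\theta,q)$, put
$$u=\theta-\delta_0,\qquad \eta=\frac{wp_0u}{(1-w)p'},\qquad g=(1-q)\mathbb E_{P_\circ}R_1+q\,\mathbb E_{P_\circ}R_0.$$
Under $P'$, a unit is a complier with probability $p'$ and a never-taker otherwise. Compliers have $Y(1)=g+\theta$ and $Y(0)=g-\eta$. Never-takers have $Y(0)=g$.

The first $n=\lfloor wT\rfloor$ units have law $P_{p,r}$, with $(p,r)$ near $(p_0,r_0)$, and the remaining units have law $P'$. Multiply the outcomes by one constant, common to the whole list, so that they lie in $[-1,1]$. All inequalities below are homogeneous in this constant, and we omit it.

**The benchmark.** Under $P'$ we have $R_1=g$ and $R_0=g-\eta I$, where $I$ is the complier indicator. Let $\bar P_\circ=wP_\circ+(1-w)P'$ and $\bar p=p(\bar P_\circ)$. Then
$$\mathbb E_{\bar P_\circ}(R_1-R_0)=-wp_0u+(1-w)p'\eta=0,$$
so $\delta(\bar P_\circ)=\theta$. Apply (1) to $\bar P_\circ$, and its equality case to $P_\circ$:
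$$\bar p^2V(q;\bar P_\circ)\le L(\bar P_\circ)=w\{W(q;P_\circ,\theta)+(1+\kappa_w)p_0^2u^2\},\tag{14}$$
where $\kappa_w=w/\{(1-w)p'(1-q)\}$.

**The risk.** Give $p$ and $r$ independent priors supported within $\zeta$ of $p_0$ and $r_0$. Take $\zeta$ small enough that $0<r<p<1$ and $p>c$ on the support. Take the densities continuously differentiable, zero at the endpoints, and with finite Fisher information $J_\zeta$.

Let $N_z$ count the first $n$ units assigned to arm $z$. The assignment probabilities and the later observations contribute likelihood factors free of $(p,r)$. The two scores are therefore
$$\sum_{t\le n}\frac{Z_t(A_t-p)}{p(1-p)},\qquad \sum_{t\le n}\frac{(1-Z_t)(-Y_t-r)}{r(1-r)},$$
and they are orthogonal martingales. Add the prior scores to obtain orthogonal variables $H_p$ and $H_r$.

We may assume that $\hat\tau_T$ is bounded. Integration by parts gives $\mathbb E[(\hat\tau_T-\tau)H_p]=\mathbb E\,\partial_p\tau$, and likewise for $r$, where expectations now include the prior. Bessel's inequality yields the van Trees bound
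$$\mathbb E(\hat\tau_T-\tau)^2\ge\frac{(\mathbb E\,\partial_p\tau)^2}{\mathbb E\frac{N_1}{p(1-p)}+J_\zeta}+\frac{(\mathbb E\,\partial_r\tau)^2}{\mathbb E\frac{N_0}{r(1-r)}+J_\zeta}.\tag{15}$$
Here
$$\tau=\frac{nr+(T-n)p'(\theta+\eta)}{np+(T-n)p'}.$$
As $T\to\infty$ and then $\zeta\to0$, its two derivatives converge uniformly on the support of the prior to $-w\theta/\bar p$ and $w/\bar p$.

The number $\mathbb EN_1/n$ is the same for every pair $(\theta,q)$, because the first $n$ rounds have the same law. For each $\zeta$, pass to a subsequence of horizons along which it converges to some $\pi_\zeta$. Then let $\zeta\to0$ along a sequence with $\pi_\zeta\to\pi$.

In this limit, $T$ times the right side of (15) tends to $wW(\pi;P_\circ,\theta)/\bar p^2$. By hypothesis and continuity of $V$, the limit superior of $T$ times the left side is at most $\beta V(q;\bar P_\circ)$. With (14), every pair on the list satisfies
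$$W(\pi;P_\circ,\theta)\le\beta\{W(q;P_\circ,\theta)+(1+\kappa_w)p_0^2u^2\}.$$

**The additional conclusions.** If the design is horizon-free, the i.i.d. experiment with horizon $n$ has the same $\mathbb EN_1/n$. Apply (15) to that experiment, with $\tau=r/p$. Then $\alpha$-efficiency gives (13) for the same $\pi$.

Under the hypothesis of Corollary 1(b), dominated convergence shows that $\pi_\zeta$ is the prior mean of $\pi^*(P_{p,r})$. Hence $\pi=\pi^*(P_\circ)$.

Finally, let $w\to0$ and take a limit point of the resulting values of $\pi$. ∎

### C.3 Completing the Proofs

**Theorem 1.** For necessity, apply Lemma 3 with $\mathcal Q=(0,1)$. In (12), take the infimum over $q$, divide by $\theta^2$, and let $\theta\to\infty$. By (11),
$$\frac{p_0(1-p_0)}\pi\le\beta\{p_0(1-p_0)+p_0^2\},\qquad\text{that is,}\qquad \pi\ge\frac{1-p_0}{\beta}.\tag{16}$$
Dropping the arm-1 term in (13) gives $1-\pi\ge(1-\pi^*(P_\circ))^2/\alpha$. Add the two inequalities, let $r_0\to0$, and then let $p_0\downarrow c$. This gives $1/\alpha+(1-c)/\beta\le1$.

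Conversely, this inequality and $\alpha\le\beta$ imply $\beta\ge2-c$. So $\epsilon=(1-c)/\beta$ satisfies $\epsilon\le\epsilon_*$ and $1/(1-\epsilon)\le\alpha$. Apply Theorem 3(a) and (b). ∎

**Corollary 1.** For part (a), taking $\theta=\delta_0$ in (12) gives (13) with $\alpha=\beta$, even if the design uses $T$. The argument above then gives $\beta\ge2-c$. Theorem 3(b) with $\epsilon=\epsilon_*$ attains this value.

For part (b), (16) gives $\beta\ge(1-p_0)/\pi^*(P_\circ)$, which is unbounded as $r_0\to0$.

For part (c), repeat the proof of Lemma 3 with $p'=1$ and $w<1-c$. The pooled compliance then exceeds $c$ for every $p_0\in(0,1)$, so the restriction $p_0>c$ is no longer needed. As in part (a), $\beta\ge2-p_0$, and we let $p_0\to0$. The upper bound follows from (10) and $V(1/2;\bar P)\le2V^*(\bar P)$. ∎

**Theorem 2.** The upper bound is Theorem 3(c). Now let $\epsilon<1-c$, and suppose that $\liminf_T\mathcal E_T(\epsilon)\le0$. Then Lemma 3 applies with $\beta=1$ and $\mathcal Q=\{\epsilon,1/2\}$. Choose $p_0\in(c,1-\epsilon)$, and choose $r_0$ so that $\pi^*(P_\circ)=\epsilon$.

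Taking $(\theta,q)=(\delta_0,\epsilon)$ in (12) forces $\pi=\epsilon$, the unique minimizer of $W(\cdot\,;P_\circ,\delta_0)$.

Next take $q=1/2$ and the value $\theta>\delta_0$ at which $s_1=s_0$. Put $u=\theta-\delta_0$. By (4) and (11),
$$W(\epsilon;P_\circ,\theta)-W(\tfrac12;P_\circ,\theta)=\frac{1-\epsilon}{\epsilon}(s_1-\sigma_1)^2=\frac{1-\epsilon}{\epsilon}\,p_0(1-p_0)u^2.$$
This exceeds $p_0^2u^2$ because $p_0+\epsilon<1$, which contradicts (12). ∎
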